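# ADMM on Time-Varying Directed Graphs: A Self-Tuning Algorithm and an Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the distributed alternating direction method of multipliers (ADMM) keeps its guarantees when communication is one-way. For fixed linear update rules it does not: every rule with one proximal or gradient step per iteration fails on all long enough directed cycles, even for scalar quadratic costs. We then give an ADMM that overcomes this obstruction through one locally adapted scalar. It runs on every uniformly strongly connected sequence of directed graphs, with one proximal step and one broadcast per time step, any constant penalty, and no knowledge of the network beyond each agent's out-degree. For fixed closed convex costs admitting a saddle point, it converges exactly, with ergodic rate $\mathcal O(1/T)$. For adversarial Lipschitz costs, a penalty of order $\sqrt T$ gives every agent individual regret $\mathcal O(\sqrt T)$. When the mixing time is known, both bounds can be given the optimal dependence on it.**

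***Index Terms*—Directed graphs, distributed optimization, online optimization, operator splitting.**

## I. Introduction

On a connected undirected graph, distributed ADMM minimizes a sum of private convex costs using one proximal step per iteration. It converges for every penalty, needs no global information about the graph, tolerates nonsmooth costs and private constraints, and has rate $\mathcal O(1/T)$ [6], [24]. Akbari, Gharesifard, and Linder [2] proved that an online version has individual regret $\mathcal O(\sqrt T)$. They singled out the extension to directed and time-varying graphs as an important open problem. The difficulty is that the two ends of a one-way link cannot keep their multipliers consistent, and it is present even when the costs do not change.

Existing methods for directed graphs each give up some of these properties. Subgradient-push handles nonsmooth and online costs, but its offline rate is $\mathcal O(\ln T/\sqrt T)$ [1], [14]. Saddle-point dynamics can fail on directed graphs, and the remedy in [8] requires smoothness. Gradient tracking requires the private costs to be smooth [15], [18]. The directed ADMM variants in [17] and [25] assume smoothness and strong convexity, and the dual ascent method in [16] assumes strong convexity. General convex costs are treated by inner consensus loops, run either to increasing accuracy [4], [11] or to exact termination on a fixed graph [9]. The closest rate result is that of Kovalev et al. [12], who obtain the optimal $\mathcal O(1/T)$ communication rate for Lipschitz costs on time-varying networks. Their method needs balanced weights, and its parameters depend on the network and the target accuracy. The nearly optimal regret bounds of [23] use a fixed symmetric gossip matrix.

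This note settles the extension problem with two results.

1. No fixed linear rule extends ADMM to all directed graphs, whatever finite memory and message size it uses (Theorem 5.1).
2. If each agent adapts one scalar gain from its own iterates, all the properties listed above hold on unbalanced, time-varying directed graphs (Theorem 4.1).

We know of no earlier single-loop method with rate $\mathcal O(1/T)$ for general convex costs on such networks, even with parameters tuned to the network.

The construction draws on push-sum [10], higher order dynamic consensus [26], the virtual iterates of error feedback [12], [19], and doubling with restarts from unconstrained online learning [20]. Its main new element is an estimate of the network average whose error both telescopes in time and is driven only by increments of the iterates. Such an error can be absorbed by the dissipation of ADMM, so we do not need the usual assumption of summable errors [7].

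### A. Preliminaries

All norms are Euclidean. We stack vectors $x_1,\dots,x_N\in\mathbb R^d$ into $x\in(\mathbb R^d)^N$, on which $N\times N$ matrices act blockwise. The averaging matrix is $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/N$. When added to a stacked vector, $u\in\mathbb R^d$ stands for $(u,\dots,u)$.

*Convex Analysis:* For a closed proper convex $f$ and $\beta>0$, the function $f+\frac\beta2\|\cdot-a\|^2$ has a unique minimizer $x$. It is continuous in $a$ and satisfies $\beta(a-x)\in\partial f(x)$. Subdifferentials are monotone: $\langle x-u,g-\nu\rangle\ge0$ whenever $g\in\partial f(x)$ and $\nu\in\partial f(u)$.

*Graph Theory:* At time $t\ge1$, the agents $1,\dots,N$ communicate over a directed graph $\mathcal G(t)$ containing all self-loops. The sequence is *uniformly strongly connected* if, for some $B$, the union of any $B$ consecutive graphs is strongly connected. Let $d_j(t)$ be the out-degree of $j$. Set $P_{ij}(t)=1/d_j(t)$ if $j\to i$ is an edge, and $P_{ij}(t)=0$ otherwise. Then $P(t)$ is column stochastic. We write $P(t{:}k)=P(t)\cdots P(k)$.

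## II. Problem Statement

The graph sequence is assumed uniformly strongly connected. At time $t$, agent $i$ broadcasts one message, chooses a state $z_i(t)\in\mathbb R^d$, and then learns its convex cost $f_i^t$. Agents have no identifiers and know only their own current out-degree. The individual regret of agent $j$ against $u\in\mathbb R^d$ is

$$\mathsf R^j(T,u)=\sum_{t=1}^T\sum_{i=1}^N\big(f_i^t(z_j(t))-f_i^t(u)\big).$$

In the *static case*, $f_i^t=f_i$ is closed, proper, and convex, and may take the value $+\infty$. The goal is then to minimize $F=\sum_if_i$. We call $(u,\nu)$ an *optimal pair* if $\nu_i\in\partial f_i(u)$ for all $i$ and $\sum_i\nu_i=0$. The existence of such a pair is the usual saddle-point assumption for ADMM, and it implies that $u$ minimizes $F$.

Our bounds involve one constant describing the network. Let $\phi(0)=\mathbf 1$, $\phi(t)=P(t)\phi(t-1)$, and $\Phi(t)=\operatorname{diag}\phi(t)$. Define

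$$E(t,k)=\Phi(t)^{-1}P(t{:}k)-\Pi,\qquad \rho_n=\sup_{t\ge n}\max_i\Big(N\sum_jE_{ij}(t,t-n+1)^2\Big)^{1/2},$$

$$\tau=\max\Big\{1,\ \sum_{n\ge1}\rho_n,\ \Big(\sum_{n\ge1}n\rho_n\Big)^{1/2}\Big\}.$$

The standard push-sum argument [14] shows that $\tau<\infty$. Indeed, every product of $NB$ consecutive matrices has all entries at least $\delta=N^{-NB}$, and $\phi_i(t)\ge\delta$. Hence the entries in any one row of a product of $n$ consecutive matrices differ by at most $(1-\delta)^{\lfloor n/(NB)\rfloor}$. Since $\phi_i(t)/N$ is a convex combination of the entries in row $i$ of $P(t{:}k)$, we get $\rho_n\le N\delta^{-1}(1-\delta)^{\lfloor n/(NB)\rfloor}$.

## III. Online ADMM on Directed Graphs

### A. ADMM With Exact Averaging

Consensus ADMM is a Douglas–Rachford iteration [7], built from two reflections. The first is $a\mapsto2x-a$, where $x_i$ minimizes $f_i+\frac\beta2\|\cdot-a_i\|^2$. The second is $p\mapsto2\xi-p$, where $\xi=\Pi p$. We apply them simultaneously, with damping $\alpha$:

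$$a^+=a+\alpha(2\xi-a-p),\qquad p^+=p+\alpha(2x-a-p).$$

To recover the familiar form, put $\lambda_i=\beta(p_i-a_i)/2$. Then $x_i$ minimizes the augmented Lagrangian $f_i(x)+\langle\lambda_i,x\rangle+\frac\beta2\|x-\frac{a_i+p_i}2\|^2$, and $\lambda_i^+=\lambda_i+\alpha\beta(x_i-\xi_i)$. Only $\xi$ requires communication.

### B. The Directed Algorithm

1) *Initialization:* Set $a_i(1)=p_i(1)=p_i(0)=y_i(0)=s_i(0)=0$ and $\phi_i(0)=1$. Fix a penalty $\beta>0$.

2) *Updates:* For $t\ge1$, perform the following steps.

a) Using one broadcast each, the agents compute

$$\begin{aligned}\phi(t)&=P(t)\phi(t-1),\\ y(t)&=P(t)\big(y(t-1)+p(t)-p(t-1)\big),\\ s(t)&=P(t)s(t-1)+y(t).\end{aligned}\tag{1}$$

Agent $i$ forms its state and its estimate of the average:

$$z_i(t)=\frac{y_i(t)}{\phi_i(t)},\qquad \xi_i(t)=\frac{s_i(t)}{\phi_i(t)}-\frac{s_i(t-1)}{\phi_i(t-1)}.\tag{2}$$

b) After learning $f_i^t$, agent $i$ computes

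$$x_i(t)=\operatorname*{argmin}_x\ f_i^t(x)+\frac\beta2\|x-a_i(t)\|^2.$$

c) Agent $i$ computes

$$a_i(t+1)=a_i(t)+\alpha\big(2\xi_i(t)-a_i(t)-p_i(t)\big),\tag{3}$$

$$p_i'=p_i(t)+h_i^{-1}\big(2x_i(t)-a_i(t)-p_i(t)\big).\tag{4}$$

3) *Gains:* Step c) is completed in one of two ways.

- *Self-tuning version.* Take $\alpha=1/4$, and start with $h_i=4$ and $\sigma_i=0$. At each time let $\sigma_i'=\sigma_i+\|p_i'-p_i(t)\|^2$. If $\|p_i'\|^2+\sigma_i'\le h_i$, set $p_i(t+1)=p_i'$ and $\sigma_i=\sigma_i'$. Otherwise *reset*: set $p_i(t+1)=0$ and $\sigma_i=0$, and double $h_i$.
- *Tuned version.* Take $h_i=1/\alpha=h$ for a fixed $h\ge4\tau$, and always set $p_i(t+1)=p_i'$.

Resets are local. They are not announced, and they leave $a_i$, $y_i$, $s_i$, and $\phi_i$ untouched.

## IV. Regret Bounds and Convergence

For $u\in\mathbb R^d$ and $\nu\in(\mathbb R^d)^N$, define

$$\Gamma(u,\nu)=\begin{cases}9\sum_i\big(\|u-\nu_i/\beta\|^2+\tau^4\big)^2&\text{(self-tuning version)},\\[3pt] \frac h2\sum_i\|u-\nu_i/\beta\|^2&\text{(tuned version)}.\end{cases}$$

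**Theorem 4.1:** Run either version, with any $\beta>0$, on a uniformly strongly connected sequence of directed graphs.

(i) If all $f_i^t$ are convex and $L$-Lipschitz, then for all $j$, $u$, and $T$,

$$\mathsf R^j(T,u)\le\beta\,\Gamma(u,0)+\frac{2NL^2T}{\beta}.$$

(ii) In the static case, suppose that an optimal pair exists. Then there are finitely many resets, and all $x_i(t)$ and $z_i(t)$ converge to one minimizer of $F$.

(iii) Under the assumptions of (ii), let $\bar x=\frac1T\sum_{t=1}^Tx(t)$. Whenever $F(u)<\infty$ and $\sum_i\nu_i=0$,

$$\sum_if_i(\bar x_i)-F(u)-\langle\nu,\bar x\rangle\le\frac{\beta\,\Gamma(u,\nu)}T.\tag{5}$$

In particular, $|\sum_if_i(\bar x_i)-\min F|$ and $\|\bar x-\Pi\bar x\|$ are $\mathcal O(1/T)$.

With $\beta=\sqrt T$, the self-tuning version has regret $\mathcal O(\sqrt T)$ without knowing $N$, $B$, or $\tau$. With $h=4\tau$ and $\beta=(L/R)\sqrt{T/\tau}$, the tuned version has regret at most $4NLR\sqrt{\tau T}$ against all $\|u\|\le R$. Parts (ii) and (iii) need no Lipschitz continuity, smoothness, strong convexity, or bounded domain.

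The proof uses three lemmas. Throughout, sums over $t$ run from $1$ to $T$, $\bar p=\frac1N\sum_ip_i$, and

$$\Delta(t)=p(t+1)-p(t),\quad v=2\Pi p-a-p,\quad w=2x-a-p,\quad g=\beta(a-x).$$

Thus $g_i(t)\in\partial f_i^t(x_i(t))$. The first lemma is the only place where the graphs enter.

**Lemma 4.2:** There is a sequence $e$ with $e(0)=0$ such that

$$\xi(t)=\Pi p(t)+e(t)-e(t-1),\qquad \sum_t\|e(t)\|^2\le\tau^4\sum_t\|\Delta(t)\|^2.$$

Moreover, $N\sum_t\|z_j(t)-\bar p(t)\|^2\le\tau^2\sum_t\|\Delta(t)\|^2$ for every $j$.

*Proof:* Induction in (1) gives

$$y(t)=\sum_{k=1}^tP(t{:}k)\Delta(k-1),\qquad s(t)=\sum_{k=1}^t(t-k+1)P(t{:}k)\Delta(k-1).$$

Replacing $P(t{:}k)$ by $\Pi$ in these sums yields $\Pi p(t)$ and $\sum_{k=1}^t\Pi p(k)$, respectively. Set $e(t)=\Phi(t)^{-1}s(t)-\sum_{k=1}^t\Pi p(k)$. The formula for $\xi$ follows from (2), and

$$e(t)=\sum_{k=1}^t(t-k+1)E(t,k)\Delta(k-1),\qquad z(t)-\Pi p(t)=\sum_{k=1}^tE(t,k)\Delta(k-1).$$

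By Cauchy–Schwarz, each block of $E(t,k)\Delta(k-1)$ has norm at most $\rho_{t-k+1}\|\Delta(k-1)\|/\sqrt N$. Since $\Delta(0)=0$, both estimates follow from Young's convolution inequality, with kernels $(n\rho_n)$ and $(\rho_n)$. ■

The next lemma concerns a single agent. It shows that the self-tuning rule can pay a movement cost whose weight $M$ it does not know.

**Lemma 4.3:** For $p_i^\circ\in\mathbb R^d$ and $M\ge0$, let

$$Q_i=\sum_t\Big(2\langle w_i(t),p_i^\circ-p_i(t)\rangle+M\|\Delta_i(t)\|^2-\tfrac12\|w_i(t)\|^2\Big).$$

In the tuned version, $Q_i\le h\|p_i^\circ\|^2$ if $M\le h^2/8$. In the self-tuning version, let $A_i=2\|p_i^\circ\|^2+M$ and let $\bar h_i$ be the gain used at time $T$. Then

$$Q_i\le2A_i\bar h_i-\bar h_i^2/8+2\le8A_i^2+2.\tag{6}$$

*Proof:* Split $\{1,\dots,T\}$ into maximal intervals, called phases, on which the gain has a constant value $h\ge4$. Each phase starts with $p_i=0$. On a given phase, put $p'=h^{-1}\sum w_i(t)$ and $\sigma'=h^{-2}\sum\|w_i(t)\|^2$. These are the tentative values at its last step. Expanding $\|p'\|^2$ by (4) gives

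$$\sum_{\text{phase}}\Big(2\langle w_i,p_i^\circ-p_i\rangle-\tfrac12\|w_i\|^2\Big)=h\big(2\langle p',p_i^\circ\rangle-\|p'\|^2\big)+\Big(h-\frac{h^2}2\Big)\sigma'.$$

The tuned version has one phase, with $\sum\|\Delta_i\|^2=\sigma'$. Its bound follows because $h+M\le h^2/2$.

In the self-tuning version, $\sum_{\text{phase}}\|\Delta_i\|^2\le h$. To see this, note that the accepted moves contribute $\sigma_i$, a final reset contributes $\|p_i\|^2$, and accepted values satisfy $\|p_i\|^2+\sigma_i\le h$. Using $2\langle p',p_i^\circ\rangle\le2\|p_i^\circ\|^2+\frac12\|p'\|^2$, we find that the phase contributes at most

$$hA_i-\frac h2\big(\|p'\|^2+\sigma'\big)$$

to $Q_i$. This is at most $hA_i$, and at most $hA_i-h^2/2$ if the phase ends in a reset. The gains of all phases sum to at most $2\bar h_i$. Either $\bar h_i=4$, or the phase with gain $\bar h_i/2$ ended in a reset. In both cases the first inequality of (6) holds. Maximizing over $\bar h_i$ gives the second. ■

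**Lemma 4.4:** Let $D_T=\sum_t\big(\frac12\|v(t)\|^2+\frac12\|w(t)\|^2+\tau^2\|\Delta(t)\|^2\big)$. For any sequence of closed proper convex costs, any $u$, and any $\nu$ with $\sum_i\nu_i=0$,

$$\frac4\beta\sum_t\langle x(t)-u,g(t)-\nu\rangle+D_T\le4\Gamma(u,\nu).\tag{7}$$

*Proof:* Put $a^\circ=u+\nu/\beta$ and $p^\circ=u-\nu/\beta$. The orthogonal map $2\Pi-I$ sends $p^\circ$ to $a^\circ$ and $p$ to $a+v$. Hence $\|a^\circ\|=\|p^\circ\|$ and

$$\|a+v-a^\circ\|^2=\|p-p^\circ\|^2.$$

Since $a=x+g/\beta$ and $p+w=x-g/\beta$,

$$\|p+w-p^\circ\|^2=\|a-a^\circ\|^2-\frac4\beta\langle x-u,g-\nu\rangle.$$

Adding these identities gives, at every time,

$$\frac4\beta\langle x-u,g-\nu\rangle+\|v\|^2+\|w\|^2=2\langle v,a^\circ-a\rangle+2\langle w,p^\circ-p\rangle.\tag{8}$$

Define $b(t)=a(t)-2\alpha e(t-1)$. By (3) and Lemma 4.2, $b(1)=0$ and $b(t+1)=b(t)+\alpha v(t)$. Therefore

$$2\langle v(t),a^\circ-b(t)\rangle=\frac{\|b(t)-a^\circ\|^2-\|b(t+1)-a^\circ\|^2}\alpha+\alpha\|v(t)\|^2.$$

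Also, $2\langle v(t),b(t)-a(t)\rangle\le\frac14\|v(t)\|^2+16\alpha^2\|e(t-1)\|^2$. As $\alpha\le1/4$,

$$2\langle v(t),a^\circ-a(t)\rangle\le\frac{\|b(t)-a^\circ\|^2-\|b(t+1)-a^\circ\|^2}\alpha+\frac12\|v(t)\|^2+16\alpha^2\|e(t-1)\|^2.\tag{9}$$

Insert (9) into (8), sum over $t$, and apply Lemma 4.2. With $M=16\alpha^2\tau^4+\tau^2$, the result is

$$\frac4\beta\sum_t\langle x-u,g-\nu\rangle+D_T\le\frac{\|p^\circ\|^2}\alpha+\sum_iQ_i.\tag{10}$$

In the tuned version, $M\le2\tau^2\le h^2/8$, so Lemma 4.3 bounds the right side by $2h\|p^\circ\|^2=4\Gamma$.

In the self-tuning version, $M\le2\tau^4$. With $X_i=\|p_i^\circ\|^2+\tau^4\ge1$, the right side is at most

$$\sum_i\big(4\|p_i^\circ\|^2+32X_i^2+2\big)\le36\sum_iX_i^2=4\Gamma.\qquad■$$

*Proof of Theorem 4.1:* (i) Since $x-\Pi p=(w-v)/2$, Lemma 4.2 gives

$$\sum_{t,i}\|x_i-z_j\|^2\le2\sum_t\|x-\Pi p\|^2+2N\sum_t\|z_j-\bar p\|^2\le2D_T.$$

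By Lipschitz continuity and convexity,

$$f_i^t(z_j)-f_i^t(u)\le L\|x_i-z_j\|+\langle x_i-u,g_i\rangle.$$

Applying (7) with $\nu=0$ yields

$$\mathsf R^j(T,u)\le\beta\Gamma(u,0)+\sum_{t,i}\Big(L\|x_i-z_j\|-\frac\beta8\|x_i-z_j\|^2\Big).$$

Each summand is at most $2L^2/\beta$.

(ii) Let $(u,\nu)$ be any optimal pair. Monotonicity gives $\langle x-u,g-\nu\rangle\ge0$, so $D_T$ is bounded by (7). Thus $v$, $w$, and $\Delta$ are square summable. By Lemma 4.2, so are $e$ and $z_j-\bar p$.

The right side of (10) is nonnegative for every $T$. By (6), each $Q_i$ is bounded above and tends to $-\infty$ if $\bar h_i\to\infty$. Hence all gains are bounded, and there are finitely many resets.

After the last reset, define

$$W(t)=\alpha^{-1}\|b(t)-a^\circ\|^2+\sum_ih_i\|p_i(t)-p_i^\circ\|^2.$$

By (4) and $h_i\ge4$, the second term increases in one step by at most $-2\langle w,p^\circ-p\rangle+\frac14\|w\|^2$. Together with (8) and (9), this gives

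$$W(t+1)\le W(t)+16\alpha^2\|e(t-1)\|^2.$$

So $W(t)$ converges, for every optimal pair. Since $a-b\to0$, the sequence $(a,p)$ is bounded.

Let $(a^\infty,p^\infty)$ be a cluster point, and let $x^\infty$ be the proximal point of $a^\infty$. From $v,w\to0$ we obtain

$$x^\infty=\tfrac12(a^\infty+p^\infty)=\Pi p^\infty.$$

Thus all blocks of $x^\infty$ equal some $u$. The vector $\nu=\beta(a^\infty-u)$ has zero sum and satisfies $\nu_i\in\partial f_i(u)$. This is an optimal pair with $(a^\circ,p^\circ)=(a^\infty,p^\infty)$. Its function $W$ tends to zero along a subsequence, hence along the whole sequence. It follows that $x_i(t)\to u$ and $\bar p(t)\to u$, and then $z_i(t)\to u$.

(iii) Convexity and $\sum_i\nu_i=0$ give

$$\langle x-u,g-\nu\rangle\ge\sum_if_i(x_i)-F(u)-\langle\nu,x\rangle.$$

Now (5) follows from (7) and Jensen's inequality. For an optimal pair $(u,\nu^\star)$, we also have

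$$\sum_if_i(\bar x_i)-F(u)\ge\langle\nu^\star,\bar x\rangle=\langle\nu^\star,\bar x-\Pi\bar x\rangle.\tag{11}$$

If $\bar x\ne\Pi\bar x$, use (5) with $\nu=\nu^\star-(\bar x-\Pi\bar x)/\|\bar x-\Pi\bar x\|$. Since $\Gamma$ is bounded on bounded sets, (11) gives $\|\bar x-\Pi\bar x\|=\mathcal O(1/T)$. The objective error is then bounded below by (11), and above by (5) with $\nu=0$. ■

If more is known about the network, $\tau$ can be replaced by a mixing time. Call $m$ a *mixing time* if every product of $m$ consecutive matrices $P(t)$ is positive and, in each of its rows, the largest entry is at most $5/4$ times the smallest.

**Corollary 4.5:** Suppose that a mixing time $m$ is known, the costs are $L$-Lipschitz, and $2m$ divides $T$. Running the tuned version on blocks of $m$ time steps gives the following bounds for all $\|u\|\le R$.

- In the static case, $F(\hat x)-F(u)\le4mNLR/T$, where $\hat x$ is the average of all proximal points.
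- In the online case, $\mathsf R^j(T,u)\le6NLR\sqrt{mT}$ for every $j$.

*Proof:* Theorem 4.1 used only column stochasticity, $\phi>0$, and $\tau<\infty$. We may therefore replace the matrices $P(t)$ by any sequence of block products, each implemented by $m$ broadcasts. For such a sequence, $N|E_{ij}(t,t)|\le1/4$. The identity

$$E(t,k)=E(t,t)\Phi(t-1)E(t-1,k)\qquad(k<t)$$

and $\sum_i\phi_i=N$ then give $N|E_{ij}(t,k)|\le4^{-(t-k+1)}$. So $\tau=1$, and we take $h=4$.

In the static case, choose $\gamma_i\in\partial f_i(\hat x)$ and $\nu=\gamma-\Pi\gamma$. Then $\|\nu\|^2\le NL^2$ and $F(\hat x)\le\sum_if_i(\bar x_i)-\langle\nu,\bar x\rangle$. Apply (5) with $T/m$ iterations and $\beta=L/R$.

In the online case, alternate two copies of the algorithm. During each block one copy communicates, while the other plays its state and receives the sum of that block's costs. The first iteration needs no communication, because its vector messages are zero; for it, each copy may use the matrix $\Pi$. Each copy faces $T/(2m)$ costs with Lipschitz constant $mL$. By Theorem 4.1(i) with the best $\beta$, the total regret is at most $8NmLR\sqrt{T/(2m)}$. ■

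Both orders are optimal in the worst case over networks. If the graph is complete once every $m$ steps and has only self-loops otherwise, then $m$ is a mixing time and only $k=T/m$ exchanges occur. With $k$ exchanges, the worst-case regret is $\Omega(NLRT/\sqrt k)$ [22]. The static error is $\Omega(NLR/k)$ in high dimension for the span-based methods of [3], which allow local proximal steps.

*Remark 4.6 (Computation Load):* Each agent stores four vectors and three scalars, and broadcasts two vectors and one scalar, whatever its degree. The algorithm thus also removes the edge variables whose cost is discussed in [2, Remark 4.8]. The accumulator $s_i(t)$ generally grows linearly in $t$. In the static case, one can store the bounded quantity $s_i(t)/t$ instead.

## V. Impossibility for Fixed Linear Rules

The tuned version is linear but depends on the network, while the self-tuning version is independent of the network but nonlinear. Undirected ADMM is both linear and independent of the network. We show that this combination is impossible on directed graphs.

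Consider the directed cycle on $\mathbb Z_N$, in which agent $i$ hears agent $i-1$. A *fixed linear rule* gives each agent a finite list $\eta_i$ of vectors, initially zero, and iterates

$$\begin{aligned}x_i(t)&=\sum_{l=0}^r\mathsf C_l\eta_{i-l}(t)-\gamma g_i(t),\qquad g_i(t)\in\partial f_i(x_i(t)),\\ \eta_i(t+1)&=\sum_{l=0}^r\big(\mathsf A_l\eta_{i-l}(t)+\mathsf B_lg_{i-l}(t)\big).\end{aligned}\tag{12}$$

The real matrices $\mathsf A_l,\mathsf B_l,\mathsf C_l$, the range $r$, and the number $\gamma\ge0$ are independent of $N$, $t$, and the costs. A proximal step corresponds to $\gamma>0$ and a gradient step to $\gamma=0$. The model allows relaxation, momentum, gradient tracking, and any fixed number of inner consensus rounds.

**Theorem 5.1:** Fix a rule (12) and $q_0>0$. For every sufficiently large $N$, there are $q\in(0,q_0]$ and $c\in\mathbb R^N$ such that, with the scalar costs $f_i(x)=\frac q2x^2-c_ix$, the iterates $x_i(t)$ do not all converge to the minimizer of $\sum_if_i$.

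Since these costs are uniformly smooth, the theorem also excludes directed counterparts, within (12), of gradient methods with network-independent step sizes [13]. Loss of stability on large directed rings is known for particular consensus protocols [21]. Here it is exact optimization that fails, and it fails for every rule.

We need a known fact from the local theory of stable polynomials (see [5]), for which we include a proof.

**Lemma 5.2:** Let the polynomial $V(\zeta,\omega)$ have no zero with $|\zeta|<1$ and $|\omega|<1$. Suppose that neither $V(\cdot,1)$ nor $V(1,\cdot)$ is identically zero. Then these two polynomials vanish to the same order at $1$.

*Proof:* Let $k$ be the order of $V(1,\cdot)$ at $1$. By the Weierstrass preparation theorem and Puiseux's theorem, there is $n\ge1$ such that, near the origin,

$$V(1-\varepsilon^n,1-\lambda)=G(\varepsilon,\lambda)\prod_{l=1}^k\big(\lambda-\lambda_l(\varepsilon)\big),$$

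where $G(0,0)\ne0$ and each $\lambda_l$ is analytic and vanishes at zero. No $\lambda_l$ is identically zero, since $V(\cdot,1)\not\equiv0$.

Write $\lambda_l(\varepsilon)=\kappa\varepsilon^m(1+\mathcal O(\varepsilon))$ with $\kappa\neq0$. If $\cos n\theta$ and $\cos(m\theta+\arg\kappa)$ were both positive, a small $\varepsilon$ of argument $\theta$ would give a zero of $V$ with $|\zeta|,|\omega|<1$. Each cosine is positive on half of the circle, so their product is negative almost everywhere. Its integral would vanish if $m\ne n$. Hence $m=n$ for every $l$, and setting $\lambda=0$ shows that $V(\cdot,1)$ has order $k$. ■

*Proof of Theorem 5.1:* Suppose that the rule solves all the stated problems for infinitely many $N$. The set $\Omega$ of the corresponding $N$th roots of unity is dense in the unit circle.

Write $\mathsf A(\omega)=\sum_l\mathsf A_l\omega^l$, and likewise for $\mathsf B$ and $\mathsf C$. For signals proportional to $\omega^{-i}$, where $i$ is the agent index, take generating functions $\tilde x=\sum_{t\ge1}x(t)\zeta^{t-1}$. Then (12) becomes $\tilde x=-K\tilde g$, where

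$$K(\zeta,\omega)=\gamma-\zeta\,\mathsf C(\omega)\big(I-\zeta\mathsf A(\omega)\big)^{-1}\mathsf B(\omega).$$

Write $K=U/V$ with coprime polynomials. Since $V$ divides $\det(I-\zeta\mathsf A(\omega))$, we may normalize $V(0,\omega)=1$. Put $V_q=V+qU$, so that $V_q(0,\omega)=1+q\gamma$.

By linearity, we may use the complex data $c_i=\omega^{-i}$ with $\omega\in\Omega$. Then $\tilde g=q\tilde x-(1-\zeta)^{-1}$, and so $(1-\zeta)\tilde x=U/V_q$. Convergence makes this function analytic in $|\zeta|<1$, and Abel's theorem gives

$$\lim_{\zeta\uparrow1}\frac{U(\zeta,\omega)}{V_q(\zeta,\omega)}=\begin{cases}0,&\omega\in\Omega\setminus\{1\},\\ 1/q,&\omega=1.\end{cases}\tag{13}$$

The coprime polynomials $U$ and $V_q$ have finitely many common zeros. Hence $V_q(\cdot,\omega)$ has no zero in the open unit disc for all but finitely many $\omega\in\Omega$. Hurwitz's theorem extends this to all $|\omega|=1$, and then to $q=0$.

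For $q\in[0,q_0]$, the argument principle shows that the number of zeros of $V_q(\zeta,\cdot)$ in the unit disc is constant over $|\zeta|<1$. That number is zero at $\zeta=0$. Thus $V_q$ has no zero with $|\zeta|,|\omega|<1$.

The first case of (13) forces $U(1,\omega)=0$ for infinitely many $\omega$, hence for all $\omega$. So $V_q(1,\cdot)=V(1,\cdot)$, and this polynomial is nonzero because $U$ and $V$ are coprime. Applying Lemma 5.2 to $V$ and to $V_{q_0}$ shows that $V(\cdot,1)$ and $V_{q_0}(\cdot,1)$ vanish to the same order at $1$. But the second case of (13) gives

$$\frac{V(\zeta,1)}{V_{q_0}(\zeta,1)}=1-q_0\frac{U(\zeta,1)}{V_{q_0}(\zeta,1)}\longrightarrow0\qquad(\zeta\uparrow1),$$

a contradiction. ■

A second obstruction holds on a single cycle and explains why (1) includes the accumulator $s$.

**Proposition 5.3:** Let $\omega\ne1$ be an $N$th root of unity. Suppose that, as $\zeta\to1$,

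$$K(\zeta,1)\sim\frac{\kappa_0}{1-\zeta},\qquad K(\zeta,\omega)\sim\kappa_1(1-\zeta),$$

with $\kappa_0>0$ and $\kappa_1\notin\mathbb R$. Then there are convex quadratic costs on $\mathbb R^4$, with strongly convex sum, for which the iterates on the $N$-cycle are unbounded.

*Proof:* Conjugating $\omega$ if necessary, assume that $\psi=\arg\kappa_1\in(0,\pi)$. Choose $\theta$ with

$$(\pi-\psi)/2<\theta<\min\{\pi/2,\pi-\psi\}.$$

Take $\zeta_0$ close to $1$ with $\arg(1-\zeta_0)=\theta$. Then $|\zeta_0|<1$, and $\zeta_0$ is not a pole of the $N\times N$ transfer matrix $\mathbf K$ of the rule. The arguments of $K_0=K(\zeta_0,1)$ and $K_1=K(\zeta_0,\omega)$ are close to $-\theta$ and $\theta+\psi$. By the choice of $\theta$, there are $\chi,\epsilon>0$ with $K_0+\chi^2K_1=-\epsilon$.

Identify $\mathbb R^4$ with $\mathbb C^2$. Put $g_i^\circ=(1,\chi\omega^{-i})^{\mathsf T}$ and $x^\circ=-\mathbf K(\zeta_0)g^\circ$. Then $(g_i^\circ)^*x_i^\circ=\epsilon$. The positive semidefinite matrices $H_i=g_i^\circ(g_i^\circ)^*/\epsilon$ therefore satisfy $H_ix_i^\circ=g_i^\circ$, and their sum is $(N/\epsilon)\operatorname{diag}(1,\chi^2)$.

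With $H=\operatorname{diag}(H_i)$, the matrix $I+H\mathbf K(\zeta_0)$ annihilates $g^\circ$. Choose $c$ outside its range, and let $f_i(x)=\frac12x^*H_ix-\operatorname{Re}c_i^*x$. The iterates satisfy $(I+H\mathbf K)\tilde g=-c/(1-\zeta)$. If they were bounded, $\tilde g$ would be analytic in the unit disc and this identity would hold at $\zeta_0$, contradicting the choice of $c$. ■

*Example 5.4:* Run (1)–(4) on the directed triangle, with constant gains $h_i=1/\alpha$ and no resets. Put $\mu=(1+\omega)/2$ and $\ell=\alpha\zeta/(1-(1-\alpha)\zeta)$. If $\tilde\xi=J\tilde p$, then

$$K=\frac{1+\ell^2(2J-1)}{\beta\big(1-\ell^2(2J-1)\big)}.$$

Suppose that $\xi_i$ in (3) is replaced by the ordinary dynamic consensus estimate $z_i$. Then $J=\mu(1-\zeta)/(1-\zeta\mu)$, which gives

$$\kappa_0=\frac\alpha\beta,\qquad\kappa_1=\frac1\beta\Big(\frac1\alpha+\frac{1+\omega}{1-\omega}\Big)\notin\mathbb R.$$

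So this simpler algorithm diverges on some convex problem for every damping and every penalty. The estimate in (2) has $J=\mu(1-\zeta)^2/(1-\zeta\mu)^2$, which removes the imaginary part of $\kappa_1$.

## VI. Conclusion and Future Work

No fixed linear rule extends ADMM to directed graphs. With a second push-sum accumulator and one locally adapted gain, exact convergence, the $\mathcal O(1/T)$ ergodic rate, and $\mathcal O(\sqrt T)$ individual regret all hold on every uniformly strongly connected graph sequence.

Two quantitative questions remain. The self-tuning bound contains $\tau^8$ where the tuned bound contains $\tau$, and we do not know whether adaptation must cost more than a logarithmic factor. Also, as with other push-sum methods, $\tau$ and the mixing time can be exponential in $N$ on badly unbalanced graphs. Our results therefore do not recover the polynomial dependence on $N$ that [2] obtains for undirected graphs.

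## References

[1] M. Akbari, B. Gharesifard, and T. Linder, "Distributed online convex optimization on time-varying directed graphs," *IEEE Trans. Control Netw. Syst.*, vol. 4, no. 3, 2017.

[2] M. Akbari, B. Gharesifard, and T. Linder, "Individual regret bounds for the distributed online alternating direction method of multipliers," *IEEE Trans. Autom. Control*, vol. 64, no. 4, 2019.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2015.

[4] N. S. Aybat and E. Y. Hamedani, "A distributed ADMM-like method for resource sharing over time-varying networks," *SIAM J. Optim.*, vol. 29, no. 4, 2019.

[5] K. Bickel, G. Knese, J. E. Pascoe, and A. Sola, "Local theory of stable polynomials and bounded rational functions of several variables," arXiv:2109.07507, 2021.

[6] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, 2011.

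[7] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, 1992.

[8] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, no. 3, 2014.

[9] W. Jiang and T. Charalambous, "Fully distributed alternating direction method of multipliers in digraphs via finite-time termination mechanisms," arXiv:2107.02019, 2021.

[10] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2003.

[11] V. Khatana and M. V. Salapaka, "DC-DistADMM: ADMM algorithm for constrained distributed optimization over directed graphs," arXiv:2003.13742, 2020.

[12] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," in *Proc. Adv. Neural Inf. Process. Syst.*, 2024.

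[13] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, vol. 67, no. 17, 2019.

[14] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 3, 2015.

[15] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[16] C. H. J. Pang, "A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications," preprint, 2018.

[17] K. Rokade and R. K. Kalaimani, "Distributed ADMM with linear updates over directed networks," arXiv:2010.10421, 2020.

[18] G. Scutari and Y. Sun, "Distributed nonconvex constrained optimization over time-varying digraphs," *Math. Program.*, vol. 176, 2019.

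[19] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," *J. Mach. Learn. Res.*, vol. 21, 2020.

[20] M. Streeter and H. B. McMahan, "No-regret algorithms for unconstrained online convex optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2012.

[21] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[22] Y. Wan, G. Wang, W.-W. Tu, and L. Zhang, "Projection-free distributed online learning with sublinear communication complexity," *J. Mach. Learn. Res.*, vol. 23, 2022.

[23] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173, 2024.

[24] E. Wei and A. Ozdaglar, "On the $\mathcal O(1/k)$ convergence of asynchronous distributed alternating direction method of multipliers," arXiv:1307.8254, 2013.

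[25] D. Yi and N. M. Freris, "Distributed optimization on directed graphs based on inexact ADMM with partial participation," arXiv:2210.17241, 2022.

[26] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, no. 2, 2010.
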